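# No Gaussian prior makes Bayesian learning of a linear optimal action-value function data-efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

One approach to reinforcement learning places a prior on the parameters of the optimal action-value function $Q^*$ and derives the likelihood from Bellman's optimality equations. The hope is that the amount of data needed depends on the number $d$ of parameters and not on the number of states. Existing lower bounds do not exclude this for Gaussian priors. They hide the parameter in a finite set on which almost every observation is uninformative, and we show that a Gaussian prior never allows this.

We prove that the hope fails nonetheless. For every $\kappa<1/4$, every large $d$ and every non-degenerate Gaussian prior on $\mathbb R^d$, we construct a stochastic shortest path problem with two actions, known transitions, a polynomial horizon and an exactly linear $Q^*$. On it, every learner has linear Bayesian regret for $\exp(d^\kappa)$ episodes. The prior and likelihood are correctly specified, the learner may use a simulator, and the reward noise may be as small as $\exp(-d^\kappa)$. The rewards can be predicted from the magnitudes of $d-1$ coordinates and about $d^{3/4}$ linear measurements, while the optimal actions depend on the signs of those coordinates.

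**Keywords:** Bayesian reinforcement learning, Bellman optimality equations, Gaussian prior, Linear function approximation, Regret lower bound

## 1 Introduction

Guo et al. (2025) treat the optimal action-value function $Q^*$ of a Markov decision process (MDP) as the unknown in a Bayesian model. A parametric function $Q_\theta$ determines the mean rewards through the Bellman optimality equations (BOEs), and this gives a likelihood for $\theta$. With a tabular $Q_\theta$ and a Gaussian prior, they observe efficient exploration by posterior sampling. They propose regret bounds, and parametrisations suited to larger problems, as future work.

Behind both proposals lies one question. If $Q^*$ has $d$ parameters and the Bayesian model is correct, do polynomially many observations suffice to act well? We answer it for the standard choice of model.

**Modelling.** We take $Q_\theta$ to be linear in $\theta$, and the prior and the reward noise to be Gaussian. The transition probabilities are known, so the likelihood can be evaluated exactly. The true parameter is drawn from the prior, so nothing is misspecified.

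**Inference.** We allow any learner, with unlimited computation. A linear $Q^*$ is known to be hard to learn in the worst case (Section 3), but the hard parameters form a carefully chosen finite set. Under a Gaussian prior such a set has probability zero. Moreover, the return of a single episode is then always correlated with $Q^*$ (Proposition 4). One might expect these correlations to accumulate until $Q^*$ is known.

**Our approach and contributions.** We show that learning can stall.

1. For every Gaussian prior, we give a two-action problem on which all learners have linear Bayesian regret for $\exp(d^{\kappa})$ episodes, for any fixed $\kappa<1/4$ (Theorem 1). This includes exact posterior sampling and the Bayes-optimal learner.
2. The bound extends to fixed horizons (Corollary 2). For deterministic rewards, it extends to posterior sampling with the relaxed likelihood of Guo et al. (2025), unless the tolerance is exponentially small (Corollary 3).
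3. The main tool is a result on Gaussian vectors (Proposition 5). Suppose an observer sees the magnitudes of $n$ negatively biased coordinates, together with $n^{3/4}$ very precise random linear measurements. The observer still cannot select a large set of coordinates with a positive sum.

Section 2 defines the model and Section 3 reviews earlier work. Section 4 states the results. Section 5 motivates the construction, which is given in Section 6. Section 7 lists the limitations, and Appendix A contains the proofs.

### 1.1 Notations

We write $x_+=\max(x,0)$, $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\mathbf 1$ for the vector of ones. The pseudo-inverse of $B$ is $B^+$. For a set $\Lambda$ of coordinates, $w_\Lambda$ is $w$ with all other coordinates set to zero. Mutual information is $I(\cdot\,;\cdot\mid\cdot)$, total variation distance is $\mathrm{TV}$, and logarithms are natural. The exponent $\kappa\in(0,1/4)$ is fixed. All inequalities are for sufficiently large $d$, and all $o(1)$ terms are uniform in the prior and the learner.

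## 2 Preliminaries

### 2.1 Stochastic shortest path problems with features

A *featurised problem* has a finite state space, finite action sets, an initial state $s_0$, an absorbing goal state $s^g$ and a transition kernel $p^S$. Each state-action pair has a feature vector $\phi(s,a)\in\mathbb R^d$, which is zero at the goal.

The problem has *horizon at most $H$* if the expected number of steps to reach $s^g$ is at most $H$, from every pair and under every policy. All policies are then proper. For any mean rewards that vanish at the goal, $Q^*$ is the unique solution of the BOEs that vanishes there (Bertsekas and Tsitsiklis, 1991).

### 2.2 The Bayesian model

Following Guo et al. (2025), put $Q_\theta(s,a)=\langle\phi(s,a),\theta\rangle$ and
$$
g_{s,a}(\theta):=Q_\theta(s,a)-\sum_{s'}p^S(s'|s,a)\max_{a'}Q_\theta(s',a').
$$
The parameter $\theta$ is drawn once from the prior. Each use of a non-goal pair $(s,a)$ returns an independent reward with law $\mathcal N(g_{s,a}(\theta),\epsilon^2)$. By uniqueness, $Q^*=Q_\theta$ for every $\theta$.

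A *learner* knows $p^S$, $\phi$, $\epsilon$ and the prior, and runs episodes from $s_0$ to $s^g$. At any time it may also call a simulator, which returns a reward for any pair it names. Let $G_e$ be the total reward of episode $e$. The Bayesian regret is
$$
\mathrm{BR}(T):=\sum_{e=1}^T\mathbb E\Big[\max_aQ^*(s_0,a)-G_e\Big].
$$
*Posterior sampling* (Strens, 2000) draws a parameter from the posterior before each episode and acts greedily for it.

## 3 Related work

**Related works on posterior sampling.** Exact posterior sampling has near-minimax Bayesian regret in tabular problems under arbitrary priors (Goo and Hong, 2026). With function approximation, guarantees use further structure. Examples are a small eluder dimension of the model (Osband and Van Roy, 2014), and Bellman completeness with a decoupling condition (Dann et al., 2021). Ho et al. (2026) describe the exact posterior for noiseless rewards and analyse the non-identifiability caused by improper policies. Our problems have no improper policies.

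**Related works on lower bounds.** Weisz et al. (2021) proved an exponential worst-case bound for a linear $Q^*$, using exponentially many actions. Wang et al. (2021) extended it to online learning with a constant action gap. Weisz et al. (2022) obtained $2^{\Omega(\min(d^{1/4},H^{1/2}))}$ with polynomially many actions. They also gave a polynomial bound for a fixed number of actions with deterministic transitions, and left stochastic transitions open. Computational lower bounds appear in Kane et al. (2023).

In the three statistical lower bounds, the hard parameters form a finite set, and an observation has nearly the same law for all but an exponentially small fraction of them. We borrow two ideas from these works. The features shrink along every trajectory, and the rewards that compensate for this are hard to find. The new difficulty is that, under a Gaussian prior, the rewards must be informative. They have to remain hard to find after the learner has used that information.

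Theorem 1 implies a worst-case bound with two actions, for Gaussian rewards. Our subject, however, is the average over the prior, about which worst-case bounds say nothing.

**Other relevant works.** We use the fact that random kernels contain no nearly sparse vectors (Kashin, 1977; Garnaev and Gluskin, 1984). The proof of Lemma 10 combines three known devices:

- extracting a Bernoulli component from a nearly shift-invariant law (Mineka, 1973);
- the independence of the binary digits of a geometric variable (Marsaglia, 1971);
- hiding a bit with geometric noise, as in differential privacy (Ghosh et al., 2012).

## 4 Limits of Bayesian learning

### 4.1 The lower bound

**Theorem 1.** *Fix $\kappa\in(0,1/4)$, let $d\ge d_0(\kappa)$ and put $m=d^\kappa$. For every Gaussian prior on $\mathbb R^d$ with non-singular covariance, there is a featurised problem with the following properties.*

1. *Every non-goal state has two actions, and the horizon is at most $d^6$.*
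2. *Under the prior, $\mathbb E[Q_\theta(s,a)^2]\le2$ for all $(s,a)$.*
3. *For every $\epsilon\ge e^{-m}$, every learner that makes at most $e^m$ simulator calls satisfies*
$$
\mathrm{BR}(T)\ge T/500\qquad\text{for all }T\le e^m .
$$

*Proof.* See Appendix A.4. ∎

By property 2, the regret per episode is on the scale of the prior uncertainty. The proof shows that it is already incurred at the first action.

**Corollary 2.** *Theorem 1 remains true if the horizon bound is replaced by the requirement that every episode ends within $d^7$ steps.*

For deterministic rewards, Guo et al. (2025) choose a tolerance $\epsilon$ and use the relaxed posterior
$$
\hat p_\epsilon(\theta\mid\mathcal D)\propto p^\Theta(\theta)\prod_{(s,a,r)\in\mathcal D}\exp\big(-(r-g_{s,a}(\theta))^2/(2\epsilon^2)\big), \tag{1}
$$
where $p^\Theta$ is the prior and $\mathcal D$ is the dataset.

**Corollary 3.** *Take the prior $\mathcal N(0,I_d)$ and the problem constructed for Theorem 1, and let the rewards equal $g_{s,a}(\theta)$ without noise. Posterior sampling from (1), with any predetermined tolerances that are at least $e^{-m}$, has $\mathrm{BR}(T)\ge T/500$ for all $T\le e^m$.*

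*Proof of both corollaries.* See Appendix A.5. ∎

### 4.2 Rewards are always informative under a Gaussian prior

The next result explains why the earlier constructions do not apply. Let $\bar\pi(a|s)$ be the prior probability that $a$ is the greedy action at $s$, under a fixed tie-breaking rule.

**Proposition 4.** *Consider any featurised problem with horizon at most $H<\infty$, and let $\theta\sim\mathcal N(0,I_d)$. Let $G$ be the total reward from starting at $(s,a)$ and then following $\bar\pi$. Then $\mathbb E[\theta G]=\phi(s,a)$. In particular,*
$$
\mathrm{Cov}(Q^*(s,a),G)=\mathrm{Var}\,Q^*(s,a).
$$

*Proof.* See Appendix A.1. ∎

Thus a fixed policy detects every linear function of $\theta$ that matters. The argument cannot be repeated, because the posterior is no longer Gaussian.

## 5 Illustrative examples

**Example 1 (folding).** Let $z_1,\dots,z_n$ be independent $\mathcal N(-\zeta,1)$ variables with $\zeta>0$, and reveal $u_i=|z_i|$. Then
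$$
\frac{\mathbb P(z_i>0\mid u)}{\mathbb P(z_i<0\mid u)}=e^{-2\zeta u_i},\qquad \mathbb E[z_i\mid u]=-u_i\tanh(\zeta u_i). \tag{2}
$$
The signs remain uncertain, but every posterior mean is negative. If $f\ge0$ is spread evenly over a large set $\Lambda$, then $\langle f,z\rangle<0$ with high probability, even when $f$ is chosen after seeing $u$.

The function $\|z_\Lambda\|^2$ is therefore convex, known to the observer, and decreasing in the direction $f$. Convexity lets us write it as an average of maxima of affine functions, as in a Bellman backup. Because it decreases along $f$, the features of the successor states can be made shorter than the current one. Because it is known, the rewards reveal nothing more.

**Example 2 (sparse directions).** The argument fails when the positive part of the current feature has few coordinates. We remove such features by also revealing $Bz$, where the kernel of $B$ contains only spread-out vectors of zero sum.

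This extra information is dangerous. Almost surely, $u$ and the exact value of $\sum_iz_i$ determine every sign. Even at finite precision, $Bz$ may carry more bits than $\Lambda$ has elements, so counting information is not enough. We show that the bias in (2) survives, coordinate by coordinate.

## 6 Construction

Put $n=d-1$ and
$$
M=\lfloor n^{3/4}\rfloor,\quad K=n^{3/4}/\log^4n,\quad \sigma=e^{-8m},\quad\tau=n^{-1/2},\quad\beta=n^{-3}.
$$
After an invertible linear change of variables, the coordinates $\theta_0,\dots,\theta_n$ are independent with unit variance. Their means are zero, except that $\theta_0$ has mean $\mu\ge0$. Define
$$
\zeta=\theta_0/(1+\mu),\qquad z_i=\theta_i-\zeta,\qquad u_i=|z_i|\qquad(1\le i\le n).
$$
Both $\zeta$ and $z$ are linear in $\theta$. We have $\mathbb E\zeta^2\le1$ and $\mathbb P(1\le\zeta\le2)\ge0.135$. Given $\zeta$, the $z_i$ are as in Example 1.

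### 6.1 Side information

For a matrix $B\in\mathbb R^{(M+1)\times n}$ and an independent standard Gaussian vector $Z$, let
$$
Y=Bz+\sigma Z,\qquad O=(\zeta,u,Y).
$$
Call a unit vector $f$ *flat* if its support $\Lambda$ has at least $K$ elements and $\sqrt{|\Lambda|}\,f_i\in[1/2,2]$ for all $i\in\Lambda$.

**Proposition 5.** *There is a matrix $B$ with first row $\mathbf 1^T$ and the following properties. Parts (c) and (d) are conditional on $\zeta\in[1,2]$.*

*(a) $\|B^+\|\le1$.*

*(b) For every unit vector $w\in\ker B$ there is a set $\Lambda_w$ such that $\hat w:=w_{\Lambda_w}/\|w_{\Lambda_w}\|$ is flat and $\langle w,\hat w\rangle\ge n^{-1/4}$.*

*(c) There is an event $\mathcal E$ of probability $1-o(1)$, on which $\|z\|\le n/2$ and $\|Z\|\le n$, such that*
$$
\mathbb P\big(\mathcal E\cap\{\langle f,z\rangle>-2\tau\}\big)\le e^{-3m}
$$
*whenever $f$ is a flat vector chosen as a function of $O$ and of independent randomness.*

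*(d) $I(z_1;Y\mid\zeta,u)=o(1)$.*

*Proof.* See Appendix A.2. ∎

Fix this matrix, and let $P=I_n-B^+B$ be the orthogonal projection onto $\ker B$.

### 6.2 States, features and transitions

Let $\mathcal W$ be a finite $\sigma$-net of the unit sphere of $\ker B$. Partition $[0,n]$ into equal intervals of length at most $\sigma$, and let $\mathcal C$ be the set of their midpoints.

For $w\in\mathcal W$, extend $\hat w$ to an orthonormal basis of the vectors supported on $\Lambda_w$. Put $J_w=2|\Lambda_w|-1$, and define vectors $v_{w,j}$ and offsets $o_{w,j}$ as follows.

- For $j=1$, take $v_{w,1}=-\hat w$ and $o_{w,1}=\tau$.
- For $2\le j\le J_w$, let $v_{w,j}$ run through the other basis vectors and their negatives, with $o_{w,j}=0$.

Note that $\langle w,v_{w,j}\rangle\le0$ for every $j$. Put $\alpha_w=\beta\tau/(nJ_w)$.

The states are $s_0$, $s^g$ and the triples $(w,j,c)$ with $w\in\mathcal W$, $j\le J_w$ and $c\in\mathcal C$. The actions are $a\in\{0,1\}$. The features are defined by
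$$
\begin{aligned}
Q_\theta(s_0,a)&=(2a-1)z_1,\\
Q_\theta((w,j,c),a)&=\langle w-\alpha_w\hat w,z\rangle+a\beta\big(\langle v_{w,j},z\rangle-(o_{w,j}+c)\zeta\big).
\end{aligned} \tag{3}
$$
In both cases, write $Q_\theta(s,a)=\langle x,z\rangle-k\zeta$, where $x\in\mathbb R^n$ and $k\in\mathbb R$ depend on $(s,a)$.

To define the transitions from $(s,a)$, let $\rho=\|Px\|$ and fix $w'\in\mathcal W$ with $\|Px-\rho w'\|\le\sigma$. With probability $1-\rho$ the next state is $s^g$. Otherwise it is $(w',j',c')$, where $j'$ and $c'$ are independent and uniform.

**Lemma 6.** *Every non-goal pair has $\|x\|\le1$, and $\|x\|\le1-n^{-6}$ if $s\ne s_0$. The transitions are thus well defined, and properties 1 and 2 of Theorem 1 hold.*

### 6.3 The mean rewards

For a non-goal pair $(s,a)$, with its $x$, $k$, $\rho$ and $w'$, define
$$
\hat g_{s,a}(O):=\langle x,B^+Y\rangle-k\zeta-\frac{\rho\beta}{2nJ_{w'}\zeta}\Big(\sum_{i\in\Lambda_{w'}}u_i^2+\tau^2\zeta^2\Big).
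$$
Call the pair *revealing* if $\langle\widehat{w'},z\rangle>-\tau\zeta$.

**Lemma 7.** *Suppose that $\zeta\in[1,2]$ and that $\mathcal E$ holds. If $(s,a)$ is not revealing, then $|g_{s,a}(\theta)-\hat g_{s,a}(O)|\le3n\sigma$.*

*Proof of both lemmas.* See Appendix A.3. ∎

Until the learner finds a revealing pair, its observations can therefore be simulated from $O$. By Proposition 5(c), $O$ does not suffice to find one. By Proposition 5(d), $O$ does not determine the best first action.

## 7 Discussion and conclusion

A correct Gaussian prior on a linear $Q^*$, together with the exact Bellman likelihood, does not guarantee data-efficient learning. The obstacle lies in the information carried by the rewards, so better posterior samplers and better exploration rules cannot remove it. A polynomial regret bound for this model must assume more about the features or the dynamics.

The result has limitations. The problem depends on the prior and has a very large state space, so the theorem does not conflict with good performance in tabular benchmarks. The threshold $d_0$ is very large, and we have not optimised the horizon.

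Two questions remain open. First, we do not know whether the exponent $1/4$ can be raised to $1$. Second, the proof needs finite precision, as Example 2 shows. Corollary 3 covers the relaxed posterior, but not a learner that uses noiseless rewards exactly. Such a learner might still be efficient under a Gaussian prior.

## References

Bertsekas, D. P. and Tsitsiklis, J. N. (1991). An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16.

Dann, C., Mohri, M., Zhang, T., and Zimmert, J. (2021). A provably efficient model-free posterior sampling method for episodic reinforcement learning. *NeurIPS*.

Garnaev, A. Y. and Gluskin, E. D. (1984). On widths of the Euclidean ball. *Soviet Mathematics Doklady*, 30.

Ghosh, A., Roughgarden, T., and Sundararajan, M. (2012). Universally utility-maximizing privacy mechanisms. *SIAM Journal on Computing*, 41.

Goo, T. and Hong, K. (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.

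Guo, J., Ho, C. W., and Singh, S. S. (2025). Bayesian learning of the optimal action-value function in a Markov decision process. arXiv:2505.01859.

Ho, C. W., Singh, S. S., and Guo, J. (2026). Bayesian learning for the stochastic shortest path problem. arXiv:2606.04845.

Kane, D., Liu, S., Lovett, S., Mahajan, G., Szepesvári, C., and Weisz, G. (2023). Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11.

Marsaglia, G. (1971). Random variables with independent binary digits. *Annals of Mathematical Statistics*, 42.

Mineka, J. (1973). A criterion for tail events for sums of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 25.

Osband, I. and Van Roy, B. (2014). Model-based reinforcement learning and the eluder dimension. *NeurIPS*.

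Strens, M. (2000). A Bayesian framework for reinforcement learning. *ICML*.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Y., Wang, R., and Kakade, S. M. (2021). An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690.

Weisz, G., Amortila, P., and Szepesvári, C. (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.

Weisz, G., Szepesvári, C., and György, A. (2022). TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*.

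## Appendix A Proofs

### A.1 Correlation between returns and optimal values

*Proof of Proposition 4.* The function $\theta\mapsto\max_{a'}Q_\theta(s',a')$ is Lipschitz. Its gradient is almost everywhere the feature of the greedy action. Gaussian integration by parts gives
$$
\mathbb E[\theta\,g_{s,a}(\theta)]=\phi(s,a)-\sum_{s',a'}p^S(s'|s,a)\,\bar\pi(a'|s')\,\phi(s',a').
$$
The trajectory under $\bar\pi$ is independent of $\theta$ and has finite expected length. Summing this identity along the trajectory and taking expectations, the right-hand side telescopes to $\phi(s,a)$. ∎

### A.2 What the side information hides

Let the columns of $B$ be $b_i=(1,\tilde b_i)$. The $\tilde b_i$ are uniform on the unit sphere of $\mathbb R^M$, and independent of each other and of $(\theta,Z)$. In Lemmas 8–10 we condition on a value $\zeta\in[1,2]$, and all bounds are uniform in this value.

**Lemma 8.** *Let $\ell\le n$ and $\sigma'\ge\sigma/n$. Put $X=\sum_{i\le\ell}z_ib_i+\sigma'Z$, and let $\mathcal G$ be generated by $(u_i,b_i)_{i\le\ell}$. Then $I(z_\ell;X\mid\mathcal G)\le9Mm/\ell$.*

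*Proof.* We have $\|b_i\|^2=2$ and $\mathbb Ez_i^2\le5$, so $\mathbb E\|\sum_{i\le\ell}z_ib_i\|^2\le10n^2$. Gaussian laws maximise entropy for a given second moment, and hence
$$
I(z_{1:\ell};X\mid\mathcal G)\le\tfrac{M+1}{2}\log(1+10n^2/\sigma'^2)\le9Mm .
$$
The $z_i$ are independent given $\mathcal G$, so the left-hand side is at least $\sum_{i\le\ell}I(z_i;X\mid\mathcal G)$. The terms of this sum are equal by symmetry. ∎

From now on, let $L=\lceil\log^2n\rceil$ and $\ell=\lfloor n/(3L^2)\rfloor$. A *batch* is a set of $\ell$ coordinates. Its *sum* is $X=\sum_iz_ib_i+(\sigma/L)Z'$, where $i$ runs over the batch and $Z'$ is a fresh standard Gaussian vector.

Let $p$ be the density of $X$ given the magnitudes and columns of the batch. For a possible column $b$, put
$$
D_b(y)=\mathrm{TV}\big(p,\;p(\cdot-yb)\big),\qquad y\in\mathbb R .
$$
Call the batch *smooth along $b$* if $D_b(y)\le1/2$ for all $|y|\le2L$.

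**Lemma 9.** *For every possible column $b$, a batch is smooth along $b$ with probability at least $1/2$.*

*Proof.* Add to the batch one further coordinate, with magnitude $u_*$, column $b_*$ and conditional probability $\pi_*$ of being positive. Condition on all magnitudes and columns. The joint law of the new sign and the enlarged sum is then at total variation distance
$$
2\pi_*(1-\pi_*)D_{b_*}(2u_*)
$$
from the product of its marginals. By Pinsker's inequality, Jensen's inequality and Lemma 8,
$$
\mathbb E\big[2\pi_*(1-\pi_*)D_{b_*}(2u_*)\big]\le\sqrt{9Mm/\ell}.
$$

The variable $u_*$ is independent of the function $D_{b_*}$. On $[0,1/2]$, both its density and $\pi_*(1-\pi_*)$ are bounded below by absolute constants. Rotations of the last $M$ coordinates preserve the law of the batch and act transitively on the possible columns. So, for every $b$ and an absolute constant $C$,
$$
\mathbb E\int_0^1D_b(y)\,dy\le C\sqrt{Mm/\ell}.
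$$

The function $D_b$ is even and subadditive. For $y\in[0,1]$, averaging $D_b(y)\le D_b(y')+D_b(y-y')$ over $y'\in[0,1]$ gives $D_b(y)\le3\int_0^1D_b$. Therefore
$$
\sup_{|y|\le2L}D_b(y)\le6L\int_0^1D_b .
$$
Since $\kappa<1/4$, we have $L\sqrt{Mm/\ell}\to0$. Markov's inequality completes the proof. ∎

Split the coordinates into two halves, whose sizes differ by at most one. Let $\mathcal F_i$ be generated by $B$, $O$ and those $z_j$ with $j<i$ that lie in the same half as $i$. Put
$$
\psi(u)=u\tanh(u/2),\qquad\Delta_i=\big(\mathbb E[z_i\mid\mathcal F_i]+\psi(u_i)\big)_+ .
$$

**Lemma 10.** *For every $i$, we have $\mathbb E\Delta_i\le3n^{-2}$.*

*Proof.* We find, inside $Y$, geometric noise that hides the sign of $z_i$.

*Step 1: conditioning.* Choose $L^2$ disjoint batches in the half that does not contain $i$. Split $\sigma Z$ into $L^2$ independent parts, one for each batch sum.

Condition on $B$, on $u$, and on every $z_j$ with $j\ne i$ outside these batches. Then $z_i$ and the batch sums are independent. Up to a known vector, $Y$ equals $z_ib_i$ plus the batch sums.

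Suppose that $n^{-2}\le u_i\le\log n$. Let $r_0$ be the least integer with $2^{r_0}u_i\ge L$, so that $1\le r_0\le L$ and $2^{r_0}u_i<2L$. Assign $L$ different batches to each level $r\in\{0,\dots,r_0-1\}$. Put
$$
q=e^{-u_i},\qquad\delta_r=2^{r+1}u_ib_i,\qquad\pi_r=\frac{q^{2^r}}{1+q^{2^r}} .
$$

*Step 2: extracting one digit.* Take a batch at level $r$ that is smooth along $b_i$, and let $p$ be the density of its sum $X$. The function $p_0(y)=\min\{p(y),p(y+\delta_r)\}$ has integral at least $1/2$, and
$$
(1-\pi_r)\,p_0(y)+\pi_r\,p_0(y-\delta_r)\le p(y).
$$
After scaling $p_0$ to have integral $1/2$, this inequality lets us write
$$
X=X'+\chi\eta\,\delta_r .
$$
Here $\chi$ is a fair bit, and $\eta$ is a Bernoulli$(\pi_r)$ variable independent of $(X',\chi)$. For every other batch, put $\chi=0$ and $X'=X$. These representations are made independently across batches and independently of $z_i$.

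Given only $(u_i,b_i)$, the batches are independent. By Lemma 9, each assigned batch has $\chi=1$ with probability at least $1/4$. So, except with probability $L(3/4)^L$, every level has a batch with $\chi=1$. In that case, select the first such batch at each level and call its digit $\eta_r$.

*Step 3: the posterior odds.* Reveal also every $X'$, every $\chi$ and all unselected digits. Observing $Y$ is now equivalent to observing
$$
W=1\{z_i>0\}+N,\qquad N=\sum_{r<r_0}2^r\eta_r .
$$
The variable $N$ is independent of $z_i$, and $\mathbb P(N=h)\propto q^h$ for $0\le h<2^{r_0}$.

By (2), the posterior odds of $\{z_i>0\}$ are zero if $W=0$. If $0<W<2^{r_0}$, they equal $e^{-2\zeta u_i}/q\le e^{-u_i}$. In both cases the posterior mean of $z_i$ is at most $-\psi(u_i)$. The remaining case $W=2^{r_0}$ has probability at most $q^{2^{r_0}-1}\le ne^{-L}$.

*Step 4: averaging.* Let $F$ be the event that $u_i\notin[n^{-2},\log n]$, or that some level has no selected batch, or that $W=2^{r_0}$. On $F$, the posterior mean of $z_i$ is still at most $u_i\le-\psi(u_i)+2u_i$. The information revealed above, together with $Y$, contains $\mathcal F_i$. The tower property therefore gives
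$$
\mathbb E\Delta_i\le\mathbb E[2u_i1_F]\le2n^{-2}+2\,\mathbb E[u_i1\{u_i>\log n\}]+2\log n\,\big(L(3/4)^L+ne^{-L}\big).
$$
The last two terms decay faster than any power of $n$. ∎

*Proof of Proposition 5.* We show that the random matrix has the four properties with probability $1-o(1)$.

*(a)* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite matrices of size $M+1$ and norm at most $2$, whose mean has least eigenvalue $\lambda$. The least eigenvalue of the sum exceeds $\lambda/2$, except with probability $(M+1)e^{-\lambda/16}$.

For $BB^T=\sum_ib_ib_i^T$ we have $\lambda=n/M\ge n^{1/4}$. This gives (a).

*(b)* Let $\Gamma$ be a standard Gaussian $M\times n$ matrix. The intersection of $\ker\Gamma$ with the unit $\ell_1$ ball has expected Euclidean diameter at most $C\sqrt{(\log n)/M}$ (Vershynin, 2018, Theorem 9.4.2).

The $\tilde b_i$ can be taken to be the normalised columns of $\Gamma$. With probability $1-o(1)$, the column norms of $\Gamma$ are within a factor of two of one another. By Markov's inequality, with probability $1-o(1)$, every unit vector $w\in\ker B$ then satisfies
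$$
\|w\|_1\ge n^{3/8}(\log n)^{-3/4}.
$$

Since $\langle w,\mathbf 1\rangle=0$, the positive coordinates carry half of this norm. Those that are at most $1/n$ contribute at most $1$. The others fall into at most $2\log n$ dyadic classes, so some class $\Lambda$ has $\|w_\Lambda\|_1\ge\sqrt K$.

Cauchy–Schwarz gives $|\Lambda|\ge K$ and $\|w_\Lambda\|\ge\sqrt{K/n}\ge n^{-1/4}$. The entries of $w_\Lambda$ on $\Lambda$ are within a factor of two of one another. Hence $\hat w$ is flat, and $\langle w,\hat w\rangle=\|w_\Lambda\|\ge n^{-1/4}$.

*(d)* By Lemma 8 with all $n$ coordinates, the average of $I(z_1;Y\mid\zeta,u)$ over $B$ is at most $9Mm/n=o(1)$. Apply Markov's inequality.

*(c)* Let $\mathcal E$ be the event that
$$
\max_iu_i\le\log n,\qquad\#\{i:u_i\le K/(2n)\}\le K/2,\qquad\sum_i\Delta_i\le1,\qquad\|Z\|\le n .
$$
Each condition holds with probability $1-o(1)$. For the second, use Chebyshev's inequality and the fact that $u_i$ has density at most $0.8$. For the third, use Lemma 10. By Markov's inequality, $\mathbb P(\mathcal E\mid B)=1-o(1)$ for all but an $o(1)$ fraction of matrices. Fix such a matrix.

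Condition on $O$ and on the independent randomness, so that $f$ and its support $\Lambda$ are fixed. We may assume the first two conditions of $\mathcal E$, since they depend only on $u$. Put $f_i'=\sqrt{|\Lambda|}\,f_i$ and $U=\sum_{i\in\Lambda}\psi(u_i)$. The function $\psi$ is increasing, and $\psi(u)\ge u^2/(2+u)$. Hence
$$
U\ge\frac K2\cdot\frac13\Big(\frac K{2n}\Big)^2=\frac{n^{1/4}}{24\log^{12}n},\qquad\sum_{i\in\Lambda}u_i^2\le(2+\log n)\,U .
$$

Write
$$
\sum_if_i'z_i=\sum_if_i'\,\mathbb E[z_i\mid\mathcal F_i]+W_1+W_2,
$$
where $W_1$ and $W_2$ are the sums of $f_i'(z_i-\mathbb E[z_i\mid\mathcal F_i])$ over the two halves. On $\mathcal E$, the first sum on the right is at most $-U/2+2$.

Each $W_h$ is a sum of martingale differences. The $i$th difference vanishes if $i\notin\Lambda$, and otherwise lies in a predictable interval of length at most $4u_i$. The Azuma–Hoeffding inequality gives
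$$
\mathbb P(W_h>U/8)\le\exp\Big(-\frac{U}{512(2+\log n)}\Big)\le\tfrac12e^{-3m}.
$$
If $\mathcal E$ holds and $W_1,W_2\le U/8$, then $\sum_if_i'z_i\le-U/4+2\le-2$. It follows that $\langle f,z\rangle\le-2/\sqrt n=-2\tau$. ∎

### A.3 Properties of the constructed problem

*Proof of Lemma 6.* At $s_0$ we have $\|x\|=1$. At $(w,j,c)$ we have $x=w-\alpha_w\hat w+a\beta v_{w,j}$. We use $\langle w,v_{w,j}\rangle\le0$, the bounds $\beta\tau/(2n^2)\le\alpha_w\le\beta$, and Proposition 5(b):
$$
\|x\|^2\le1-2\alpha_w\langle w,\hat w\rangle+4\beta^2\le1-n^{-23/4}+4n^{-6}\le(1-n^{-6})^2 .
$$
Every step from a state other than $s_0$ therefore reaches the goal with probability at least $n^{-6}$. The horizon is at most $1+n^6\le d^6$.

Next, $Q_\theta(s,a)=\langle x,\theta_{1:n}\rangle-(\langle x,\mathbf 1\rangle+k)\zeta$. The coefficient of $\zeta$ has modulus $1$ at $s_0$. Elsewhere its modulus is at most $2\beta\sqrt n+\beta(n+1)<1$, because $\langle w,\mathbf 1\rangle=0$. By independence, $\mathbb E[Q_\theta(s,a)^2]\le2$. ∎

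*Proof of Lemma 7.* Abbreviate $w=w'$, $J=J_w$ and $\Lambda=\Lambda_w$. Put $y=\langle\hat w,z\rangle$ and $h_j=\langle v_{w,j},z\rangle-o_{w,j}\zeta$. By (3),
$$
\max_{a'}Q_\theta((w,j,c),a')=\langle w,z\rangle-\alpha_wy+\beta(h_j-c\zeta)_+ . \tag{4}
$$
Since $h_j\le\|z\|\le n\zeta$,
$$
\frac1n\int_0^n(h_j-c\zeta)_+\,dc=\frac{(h_j)_+^2}{2n\zeta}.
$$
Replacing this integral by the average over $\mathcal C$ changes it by at most $\sigma\zeta$.

By Pythagoras' theorem, $\sum_{j\ge2}(h_j)_+^2=\|z_\Lambda\|^2-y^2$. The pair is not revealing, so $h_1=-y-\tau\zeta\ge0$. Therefore
$$
\sum_{j=1}^J(h_j)_+^2=\|z_\Lambda\|^2+2\tau\zeta y+\tau^2\zeta^2 .
$$
Now average (4) over $j$ and $c$. The terms in $y$ cancel, because $\alpha_w=\beta\tau/(nJ)$. Up to an error of at most $2\beta\sigma$, the average equals
$$
\langle w,z\rangle+\frac{\beta}{2nJ\zeta}\big(\|z_\Lambda\|^2+\tau^2\zeta^2\big).
$$
Multiplying by $\rho$ and subtracting from $Q_\theta(s,a)$, we obtain
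$$
\big|g_{s,a}(\theta)-\hat g_{s,a}(O)\big|\le\big|\langle x-\rho w,z\rangle-\langle x,B^+Y\rangle\big|+2\beta\sigma .
$$
Finally,
$$
\langle x-\rho w,z\rangle-\langle x,B^+Y\rangle=\langle Px-\rho w,z\rangle-\sigma\langle x,B^+Z\rangle .
$$
On $\mathcal E$, this has modulus at most $\sigma\|z\|+\sigma\|Z\|\le2n\sigma$. ∎

### A.4 The regret bound

*Proof of Theorem 1.* Properties 1 and 2 were shown in Lemma 6.

*Reduction to the first action.* Let $A_e$ be the first action of episode $e$. Given $\theta$ and the history up to $A_e$, the expected return of the episode is at most $Q^*(s_0,A_e)$. By (3), the regret of the episode is at least $2\,\mathbb E[\mathrm{loss}(A_e)]$, where
$$
\mathrm{loss}(a)=\min(u_1,1)\,1\big\{a\ne1\{z_1>0\}\big\}\in[0,1].
$$
We condition on $\zeta\in[1,2]$, and show that $\mathbb E[\mathrm{loss}(A_e)]\ge0.008-o(1)$ for every $e\le e^m$. This suffices, since $2\times0.008\times0.135>1/500$.

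*The simulated run.* Run the learner in a second environment, with the same transitions and with rewards drawn from $\mathcal N(\hat g_{s,a}(O),\epsilon^2)$. This run is a function of $O$ and of independent randomness.

During the first $e^m$ episodes, the expected number of observations, including simulator calls, is at most $e^m(d^6+1)$. With probability $1-o(1)$, there are at most $e^{2m}$ of them.

Apply Proposition 5(c) to the flat vector $\widehat{w'}$ of each of the first $e^{2m}$ observed pairs. Since $\zeta\le2$, a union bound shows that, with probability $1-o(1)$, the event $\mathcal E$ holds and none of these pairs is revealing.

*Coupling.* Given $(\theta,Z)$, couple the real and simulated runs for as long as they agree. Use the same transitions and the same internal randomness, and couple each pair of rewards maximally.

By Lemma 7, on $\mathcal E$ the two rewards at a non-revealing pair differ with probability at most $3n\sigma/\epsilon\le3ne^{-7m}$. Summing over $e^{2m}$ observations, the two runs agree throughout the first $e^m$ episodes with probability $1-o(1)$.

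*Loss in the simulated run.* By Proposition 5(d) and Pinsker's inequality, the law of $(O,z_1)$ is within $o(1)$, in total variation, of the law under which $Y$ and $z_1$ are independent given $(\zeta,u)$.

Under the latter law, the simulated action is independent of the sign of $z_1$ given $(\zeta,u)$. By (2), the positive sign is the less likely one. The action is therefore wrong with conditional probability at least $\mathbb P(z_1>0\mid\zeta,u)$. Its expected loss is at least
$$
\mathbb E\big[\min(z_1,1)_+\big]=\int_0^1\mathbb P(z_1>y)\,dy\ge\int_2^3(1-\Phi(y))\,dy>0.008,
$$
where $\Phi$ is the standard normal distribution function. The loss is bounded by $1$, so the change of law and the coupling alter its expectation by $o(1)$. ∎

### A.5 Fixed horizons and the relaxed posterior

*Proof of Corollary 2.* Put $\gamma=1-n^{-6}$ and $H'=\lceil8mn^6\rceil+1$, so that $H'+1\le d^7$. Make a copy of every triple $(w,j,c)$ for each layer $h=1,\dots,H'$, and multiply the features in layer $h$ by $\gamma^{h-1}$.

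The state $s_0$ leads to layer $1$ as before. From layer $h<H'$, continue to layer $h+1$ with probability $\rho/\gamma$, which is at most $1$ by Lemma 6. From layer $H'$, move to the goal.

The mean reward in layer $h<H'$ is $\gamma^{h-1}g_{s,a}(\theta)$, and we predict it by $\gamma^{h-1}\hat g_{s,a}(O)$. In layer $H'$, the mean reward has modulus at most $\sigma|Q_\theta(s,a)|\le3n\sigma$ on $\mathcal E$, and we predict it by zero. The conclusion of Lemma 7 thus holds for every non-revealing pair. The proof of Theorem 1 applies, with $d^7$ in place of $d^6$. ∎

*Proof of Corollary 3.* Let the simulated run receive the rewards $\hat g_{s,a}(O)$ without noise. Only the coupling step of Appendix A.4 changes.

Suppose that $\zeta\in[1,2]$, that $\mathcal E$ holds, and that both runs have visited the same $N\le e^{2m}$ pairs, none of them revealing. Their reward vectors $r$ and $\hat r$ differ by at most $3n\sigma$ in each coordinate.

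For this prior, $\|\phi(s,a)\|\le\sqrt2$. Hence $|g_{s,a}(\vartheta)|\le3\|\vartheta\|$ for all $\vartheta\in\mathbb R^d$. Since $\|\theta\|\le n$ on $\mathcal E$, every vector $r'$ on the segment from $r$ to $\hat r$ has entries of modulus at most $4n$.

Let $\nu$ be the relaxed posterior (1) for the rewards $r'$. Its density with respect to the prior is proportional to $e^{-\Psi}$, where
$$
\Psi(\vartheta)=\sum_{i=1}^N\frac{(r_i'-g_i(\vartheta))^2}{2\epsilon^2}\ge0
$$
and $g_i$ is the mean reward function of the $i$th pair. Jensen's inequality gives
$$
\mathrm{KL}(\nu\,\|\,p^\Theta)\le-\log\mathbb E_{p^\Theta}e^{-\Psi}\le\mathbb E_{p^\Theta}\Psi\le17Nn^2/\epsilon^2 .
$$
By the Gaussian transportation inequality (Talagrand, 1996), the mean of a $1$-Lipschitz function under $\nu$ exceeds its prior mean by at most $\sqrt{2\,\mathrm{KL}(\nu\|p^\Theta)}$. Thus $\mathbb E_\nu\|\vartheta\|\le7ne^{2m}$.

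Along the segment, the derivative of the probability $\nu(E)$ of any set $E$ is
$$
\epsilon^{-2}\,\mathrm{Cov}_\nu\Big(1_E,\ \sum_i(\hat r_i-r_i)g_i(\vartheta)\Big).
$$
Its modulus is at most $\epsilon^{-2}N\cdot3n\sigma\cdot21ne^{2m}\le63n^2e^{-2m}$. This bounds the total variation distance between the relaxed posteriors of the two runs. Their samples can therefore be coupled to agree in all of the first $e^m$ episodes, with probability $1-o(1)$. ∎
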